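# On the tractable target sets of generalized inverse linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized inverse linear program asks for parameters that move an optimal solution of a parametric LP into a target set $Y$. For LPs in standard form, Buchheim and Duer showed that this is easy if $Y$ is a point or the whole orthant, but NP-hard if $Y$ fixes one variable to zero. We ask which target polyhedra are easy. In the optimistic scenario, the answer is governed by the number $N(Y)$ of zero patterns of points in $Y$. The problem can be solved in $N(Y)$ times polynomial time. Conversely, every nonempty target other than the orthant can simulate $0.32\log_2N(Y)$ binary variables, up to a logarithmic term. Under a nonuniform version of $\mathrm{FPT}\ne\mathrm{W[P]}$, a class of such targets is therefore tractable exactly if $N(Y)$ is polynomially bounded. In the pessimistic scenario, this condition remains necessary, but linearly many patterns already allow NP-completeness. For LPs in natural form, we determine the tractable classes in both scenarios.

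## 1 Introduction

In inverse optimization, one adjusts the data of an optimization problem so that a prescribed solution becomes optimal. Often a whole set $Y$ of solutions is acceptable, because an observation is incomplete or because a regulator only wants to enforce certain bounds. The user designs $Y$ by deciding what to measure or what to require. It is thus natural to ask for which sets $Y$ the inverse problem can be solved efficiently, whatever the underlying linear program (LP) may be.

The size of $Y$ says little about this. The targets
$$\{y\ge0\mid y_i+y_j\ge1\ \ \forall i\ne j\}\qquad\text{and}\qquad\{y\ge0\mid y_1+\dots+y_n\ge1\}$$
are both full-dimensional and unbounded. For LPs in standard form and the optimistic scenario, the first will turn out to be easy and the second hard.

**Related literature.** The model is due to Buchheim and Duer [3]. For standard form, they prove tractability for singletons, fixed-parameter tractability in $\ell$ for targets $\{\bar y\}\times\mathbb R^\ell$, and NP-hardness for $\{y\mid y_i=0\}$. For natural form, they show that singletons are NP-hard, while $\{\bar y\}\times\mathbb R^\ell$ is tractable for constant $\ell$ if the right-hand side is fixed.

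Hardness proofs for bilevel and partial inverse problems choose the leader's requirement together with the forward problem [10, 11, 14]. A second line of work restricts the size of the LP. With a fixed number of follower variables and inequality constraints, bilevel linear optimization is tractable in the optimistic scenario [5] and NP-hard in the pessimistic one [12]. Buchheim and Duer [4] recently showed that the optimistic problem with this parameter is W[P]-complete in natural form and fixed-parameter tractable in standard form. We know of no earlier lower bound that applies to an arbitrary prescribed target. The format of our results, in which one part of the input comes from an arbitrary class, follows Grohe [9].

**Our contribution.** Our main result, Theorem 5, is unconditional. It turns any target with many zero patterns, except the orthant itself, into a source of binary variables. Their number is optimal up to a constant factor and a logarithmic term. Together with an enumeration algorithm, this classifies all classes of polyhedral targets for standard form in the optimistic scenario.

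The difficulty is that the reduction has no control over $Y$. It cannot add variables to the LP, because $Y$ fixes the dimension. The patterns need not contain a Boolean cube of comparable size, and $Y$ may differ from the orthant by a single inequality. We overcome this by an LP that uses one inequality of $Y$ to count sign alternations along a zero pattern.

We also obtain bounds for the remaining variants in standard form and a complete classification in natural form.

**Outline.** Section 2 fixes notation and the complexity assumption. Sections 3 and 4 treat standard form, for targets with few and with many patterns. Section 5 deals with natural form, and Section 6 summarizes the results.

## 2 Preliminaries

An instance of the *inverse linear feasibility problem* (InvLFP) consists of rational polyhedra $X$ and $Y\subseteq\mathbb R^n$ and a rational parametric LP with $m$ constraints. The LP is given in *natural form*
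$$\min\{(Cx+c)^\top y\mid Ay\le Bx+b\}$$
or in *standard form*
$$\min\{(Cx+c)^\top y\mid Ay=Bx+b,\ y\ge0\}.$$
Let $F(x)$ be its set of optimal solutions. A parameter $x\in X$ is *successful* in the optimistic scenario if $F(x)\cap Y\ne\emptyset$, and in the pessimistic scenario if $\emptyset\ne F(x)\subseteq Y$. The task is to decide whether a successful parameter exists. As in [3], the label RHS stands for $C=0$ and OF for $B=0$.

In standard form, we assume $Y\subseteq\mathbb R^n_+$. A target is *proper* if it is nonempty and differs from $\mathbb R^n_+$ (standard form) or from $\mathbb R^n$ (natural form). All other targets are easy [3]. We write $\langle Y\rangle$ for the encoding length of the inequality description of $Y$, and InvLFP$(\mathcal Y)$ for the problem with the promise that $Y$ belongs to a class $\mathcal Y$. Logarithms are binary.

**Zero patterns.** Let $G\subseteq\mathbb R^n_+$ be a nonempty rational polyhedron and $V\subseteq[n]$. The *patterns of $G$ on $V$* are the sets
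$$Z_V(y)=\{v\in V\mid y_v=0\},\qquad y\in G.$$
For $V=[n]$, we omit $V$ and denote the number of patterns by $N(G)$.

Taking midpoints shows that patterns are closed under intersection. Hence every subset $T$ of a pattern lies in a smallest pattern $\operatorname{cl}(T)$. This pattern consists of the coordinates in $V$ that vanish on $\{y\in G\mid y_T=0\}$, so it can be computed by linear programming.

By the usual size estimates [13, Chapter 10], there is a rational $\varepsilon>0$ of encoding length polynomial in $\langle G\rangle$ with two properties:

- **(E1)** Every pattern is attained by a point whose positive entries are at least $\varepsilon$.
- **(E2)** $G=\operatorname{conv}(U)+\operatorname{cone}(R)$ for finite sets $U,R\subseteq\mathbb R^n_+$ whose positive entries lie in $[\varepsilon,1/\varepsilon]$.

The following is a standard compression argument.

**Lemma 1.** *One can assign to each pattern $Z$ a set $\Gamma(Z)\subseteq Z$ with $\operatorname{cl}(\Gamma(Z))=Z$ such that the family $\Delta$ of all sets $\Gamma(Z)$ is closed under taking subsets.*

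*Proof.* Among the sets with closure $Z$, let $\Gamma(Z)$ minimize the weight $\sum_{v\in\Gamma}2^v$. Let $\Gamma'\subseteq\Gamma(Z)$ and $Z'=\operatorname{cl}(\Gamma')$. If $\Gamma(Z')\ne\Gamma'$, then $(\Gamma(Z)\setminus\Gamma')\cup\Gamma(Z')$ has closure $Z$ and smaller weight than $\Gamma(Z)$, a contradiction. ∎

**Gadgets.** All our lower bounds use the following notion.

**Definition 1.** An instance is a *$(t,\eta)$-gadget* for a given scenario if its parameter has the form $x=(\xi,x')$ with $\xi\in\mathbb R^t$, and

- **(G1)** every $\xi\in\{0,1\}^t$ extends to a successful parameter;
- **(G2)** for every successful parameter, $\xi$ has $\ell_\infty$-distance at most $\eta$ from $\{0,1\}^t$.

To obtain a gadget for both scenarios, it suffices to verify (G1) pessimistically and (G2) optimistically.

Our classifications rest on the following assumption.

> **(H)** There is no infinite set of values $t$ for which, for all $s$, the satisfiability of Boolean circuits with $t$ inputs and $s$ gates can be decided by circuits of size $2^{o(t)}s^{O(1)}$.

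An algorithm with this running time for all $t$, with an effective $o(t)$, exists if and only if $\mathrm{FPT}=\mathrm{W[P]}$ [1, 6]. Thus (H) is the nonuniform, almost-everywhere version of $\mathrm{FPT}\ne\mathrm{W[P]}$. Remark 1 explains why this version is the appropriate one. We do not assume the Exponential Time Hypothesis.

The next lemma is the usual linear encoding of circuits, which is also used in [4].

**Lemma 2.** *Given a circuit with $t$ inputs and $s$ NAND gates, and a $(t,\eta)$-gadget with $\eta\le2^{-s-1}$, one can extend $X$ in polynomial time so that a successful parameter exists if and only if the circuit is satisfiable.*

*Proof.* For each gate with inputs $a,a'$, add a parameter $z\in[0,1]$ with
$$z\ge1-a,\qquad z\ge1-a',\qquad z\le2-a-a'.$$
Use $\xi$ as the input and fix the output to $1$. A satisfying assignment gives a successful parameter by (G1). Conversely, if $a,a'$ are within $e$ of binary values, then $z$ is within $2e$ of their NAND. By (G2), the output is within $2^s\eta\le1/2$ of the value of the circuit at the rounded input. Hence this value is $1$. ∎

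We say that a variant of InvLFP$(\mathcal Y)$ has *small gadgets* if, for infinitely many $t$ and all $s$, it has $(t,2^{-s-1})$-gadgets of size $2^{o(t)}s^{O(1)}$. By Lemma 2 and (H), such a variant is intractable, even for polynomial-size circuits.

## 3 Few zero patterns

In this section and the next, the LP is in standard form. We first extend the algorithm of [3, Theorem 11], whose targets have $2^\ell$ patterns, to arbitrary polyhedra.

**Theorem 3** (Standard form, enumeration). *Up to a factor polynomial in the input size, InvLFP can be solved in time*

- *(a) $N(Y)$ in the optimistic scenario;*
- *(b) $N(Y)$ in the pessimistic scenario if $B=0$;*
- *(c) $N(Y)^{r+1}$ in the pessimistic scenario if $Y=\{y\ge0\mid Ey=e,\ g_i^\top y\le\gamma_i\ \forall i\in[r]\}$.*

*Proof.* Starting from $\operatorname{cl}(\emptyset)$, form $\operatorname{cl}(Z\cup\{v\})$, whenever it is defined, for every pattern $Z$ found so far and every $v$. This lists all patterns of $Y$ with polynomial effort per pattern. Write $\bar c=Cx+c-A^\top\mu$ and
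$$F_Z(x)=\{y\ge0\mid Ay=Bx+b,\ y_Z=0\}.$$

(a) By complementary slackness, it suffices to test, for each pattern $Z$, the linear system
$$x\in X,\qquad y\in Y\cap F_Z(x),\qquad \bar c\ge0,\qquad \bar c_v=0\ \ \forall v\notin Z \tag{1}$$
in the variables $x,y,\mu$.

For the pessimistic scenario, consider
$$x\in X,\qquad \bar c_v>0\ \ \forall v\in Z,\qquad \bar c_v=0\ \ \forall v\notin Z. \tag{2}$$
If (2) holds and $F_Z(x)\neq\emptyset$, then $F(x)=F_Z(x)$. Conversely, if $x$ is successful, strict complementarity [8] yields $y^0\in F(x)\subseteq Y$ such that (2) holds for the pattern $Z=Z(y^0)$. Strict inequalities are handled by maximizing a common slack.

(b) Now $F_Z$ does not depend on $x$. For each pattern, test $\emptyset\ne F_Z\subseteq Y$ and the feasibility of (2).

(c) For a successful $x$, let $y^i$ maximize $g_i^\top y$ over $F(x)$, and put $Z_i=Z(y^i)\supseteq Z$. These are patterns of $Y$. Considering feasible directions at $y^0$ and $y^i$ shows that every $\delta$ with $A\delta=0$ and $\delta_Z=0$ satisfies
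$$E\delta=0\qquad\text{and}\qquad\big(\delta_{Z_i}\ge0\ \Rightarrow\ g_i^\top\delta\le0\big)\quad\forall i\in[r]. \tag{3}$$
This condition does not involve $x$ and can be checked by linear programming.

For every tuple $(Z,Z_1,\dots,Z_r)$ of patterns satisfying (3), test (2) together with $y^0,\dots,y^r\in Y\cap F_Z(x)$ and $y^i_{Z_i}=0$ for $i\in[r]$. Every successful $x$ passes one of these tests. Conversely, given a solution and any $y\in F_Z(x)$, applying (3) to $y-y^0$ and to $y-y^i$ shows $y\in Y$. ∎

The dependence on $r$ in (c) cannot be avoided. The next result is related to the hardness of pessimistic bilevel problems in fixed dimension [4, 12].

**Theorem 4** (Pessimistic scenario, RHS). *There is a class of targets with $N(Y)\le8n$ for which the pessimistic problem is NP-complete, even with a fixed objective function.*

*Proof.* For $k\ge3$, let $\Pi_k=\operatorname{conv}\{(i,i^2)\mid i\in[k]\}$, with edge inequalities $g_h^\top y\le\gamma_h$ for $h\in[k]$. Put
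$$Y_k=\{(y,z,z')\in\mathbb R^{2+2k}\mid y\in\Pi_k,\ \ z_h,z_h'\ge\gamma_h-g_h^\top y\ \ \forall h\}.$$
Both entries of $y$ are positive, and $z_h$ or $z'_h$ can vanish only if $y$ lies on edge $h$. Hence $N(Y_k)\le16k$.

For $\xi\in[0,1]^k$, consider the LP with zero objective and constraints
$$g_h^\top y+z_h=\gamma_h+\xi_h,\qquad g_h^\top y+z_h'=\gamma_h+1-\xi_h,\qquad y,z,z'\ge0.$$
It relaxes edge $h$ by $\min\{\xi_h,1-\xi_h\}$. Its feasible set is thus nonempty, and it lies in $Y_k$ if and only if $\xi$ is binary. This is a $(k,0)$-gadget computable in polynomial time, so Lemma 2 gives NP-hardness. Membership in NP is [3, Theorem 8]. ∎

## 4 Many zero patterns

By (1), the optimistically successful parameters form a union of at most $N(Y)$ convex sets. An optimistic $(t,0)$-gadget therefore has $t\le\log N(Y)$. Our main result is a converse for every proper target. Put
$$\alpha=\log(5/4)>0.32.$$

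**Theorem 5** (Arbitrary target, RHS). *For every proper target $Y\subseteq\mathbb R^n_+$, there is a $(t,0)$-gadget for both scenarios that has target $Y$, a fixed objective function, size polynomial in $\langle Y\rangle$, and*
$$t\ge\alpha\log N(Y)-O(\log\langle Y\rangle).$$
*The polynomial and the implied constant do not depend on $Y$.*

The theorem asserts existence; we do not claim that the gadget can be found efficiently. We may assume $n\ge2$. The first step is to move many patterns to a part of the boundary of $Y$.

**Lemma 6.** *After renumbering the coordinates, there are an inequality $g^\top y\le\gamma$ valid for $Y$, with $g_n\ne0$, and a polyhedron $G\subseteq\{y\in Y\mid g^\top y=\gamma\}$, both of polynomial size, such that*

- *(a) $g_n>0$, or $y_n>0$ for all $y\in G$;*
- *(b) $G$ has at least $N(Y)/(4n\langle Y\rangle)$ patterns on $[n-1]$.*

*Proof.* Since $Y$ is convex and differs from the orthant, some point $p=\tau e_h$ with $\tau\ge0$ lies outside $Y$. For $y\in Y$, let $y'$ be the last point of $Y$ on the segment from $y$ to $p$. As $y'\ne p$, the patterns of $y$ and $y'$ agree outside $h$. Moreover, some defining inequality of $Y$ is tight at $y'$ and violated by $p$. Hence one inequality $g^\top y\le\gamma$ violated by $p$ defines a face $G_0$ with at least $N(Y)/(2\langle Y\rangle)$ patterns.

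If $g$ has a positive entry, make it the last one and put $G=G_0$. Otherwise $\gamma<g^\top p\le0$, so each $y\in G_0$ has an index $i$ with $g_i<0<y_i$. Renumber so that $i=n$ works for at least a $1/n$ fraction of the patterns. By (E1) for $G_0$, all of these are patterns of $G=G_0\cap\{y_n\ge\varepsilon\}$. Ignoring the last coordinate loses at most another factor of two. ∎

From now on, let $V=[n-1]$. Patterns and closures refer to $G$ on $V$, and $N'$ is the number of these patterns.

Fix signs $\sigma\in\{\pm1\}^V$. List the elements of a set $Z\subseteq V$ in increasing order. A *run* is a maximal block of this list on which $\sigma$ is constant, and $\rho(Z)$ is the number of runs. Fix also $j\in[n-1]$. Let $P_j$ be the space of real polynomials of degree at most $j-2$, with $P_1=\{0\}$, and put $M=(2n)^n$. We need the classical alternation property that underlies cyclic polytopes [7].

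**Lemma 7.** *Let $Z\subseteq V$.*

- *(a) If $\rho(Z)\ge j$, and if $f\in P_j$ and $\theta\ge0$ satisfy $\sigma_vf(v)\ge\theta$ for all $v\in Z$, then $f=0$ and $\theta=0$.*
- *(b) If $\rho(Z)<j$, then some $f\in P_j$ satisfies $\sigma_vf(v)\ge1$ on $Z$ and $|f(v)|\le M$ on $V$.*

*Proof.* (a) Choose $v_1<\dots<v_j$ in $Z$ with alternating signs. The coefficient of degree $j-1$ in the Lagrange interpolation formula gives
$$\sum_{i=1}^j\frac{f(v_i)}{\prod_{l\ne i}(v_i-v_l)}=0.$$
The denominators alternate in sign, so a positive combination of the numbers $\sigma_{v_i}f(v_i)\ge\theta\ge0$ vanishes. Thus $\theta=0$ and $f$ has $j$ roots.

(b) For $Z=\emptyset$, take $f=0$. Otherwise take $f(v)=\pm\prod_a(2v-2a-1)$ with the appropriate sign, where $a$ ranges over the last elements of all runs but the final one. On $V$, each factor is an odd integer of absolute value at most $2n$. ∎

We now define the LP of the gadget. Put $K=2M\|g\|_1$. As $g_n\neq0$, each pair $(f,\theta)\in P_j\times\mathbb R$ determines a unique $\delta\in\mathbb R^n$ by
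$$\delta_v=\sigma_vf(v)-\theta\quad\forall v\in V,\qquad g^\top\delta=K\theta. \tag{4}$$
These vectors form a linear subspace with a basis of polynomial size. Let $A$ be a matrix of polynomial size whose kernel is this subspace. For a parameter $u\in G$, consider
$$\max\{g^\top y\mid Ay=Au,\ y\ge0\}. \tag{5}$$

**Lemma 8.** *If $\rho(Z_V(u))\ge j$, then $u$ is the unique optimal solution of (5). Otherwise, no optimal solution of (5) lies in $Y$.*

*Proof.* In the first case, let $y$ be feasible with $g^\top y\ge g^\top u$. Then $\delta=y-u$ has the form (4) with $\theta\ge0$, and $\delta_v\ge0$ on $Z_V(u)$. Lemma 7(a) gives $f=0$ and $\theta=0$, so $y=u$.

In the second case, take $f$ from Lemma 7(b) and $\theta=1$. Then $\delta_v\ge0$ on $Z_V(u)$ and $|\delta_v|\le2M$ on $V$. Consequently,
$$g_n\delta_n=K-\sum_{v\in V}g_v\delta_v\ge0.$$
If $u_n=0$, then $g_n>0$ by Lemma 6(a), and so $\delta_n\ge0$. Thus $u+\lambda\delta$ is feasible for small $\lambda>0$. Its value $\gamma+\lambda K$ exceeds that of every point of $Y$. ∎

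The target thus enforces a lower bound on the number of runs. We next use this single condition to make the whole pattern available as a binary vector.

Let $I(Z)$ be the set of elements of $Z$ that form a run on their own. Call a pattern $Z$ *good* if $\operatorname{cl}(I(Z))=Z$. The idea is as follows. If $Z$ has exactly $j$ runs, each zero in $I(Z)$ is indispensable for reaching $j$ runs. If $Z$ is good, these zeros imply all others. Both facts have linear certificates.

Write $G=\{y\mid Dy\le d\}$ and take $\varepsilon$ as in (E1) and (E2) for $G$. Consider the following system, in which $w,z\in\mathbb R^V$ are extended by a zero in coordinate $n$:
$$\begin{aligned}
&u\in G,\quad w\in[0,1]^V,\quad z\ge0,\quad \pi\ge0,\quad f_v\in P_j&&\forall v\in V, &&\text{(6a)}\\
&\sigma_if_v(i)+(2M/\varepsilon)\,u_i\ge z_v&&\forall v\in V,\ i\in V\setminus\{v\}, &&\text{(6b)}\\
&D^\top\pi=w-(n/\varepsilon^2)\,z,\qquad d^\top\pi\le0, && &&\text{(6c)}\\
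&w_v\ge1-u_v/\varepsilon&&\forall v\in V. &&\text{(6d)}
\end{aligned}$$
It has polynomial size and is linear in $u,w,z,\pi$ and the coefficients of the $f_v$.

**Lemma 9.**

- *(a) In every solution of (6) with $\rho(Z_V(u))\ge j$, the vector $w$ is the incidence vector of $Z_V(u)$.*
- *(b) For every good pattern $Z$ with $\rho(Z)=j$, system (6) has a solution with $Z_V(u)=Z$.*

*Proof.* (a) Let $v\in V$ with $u_v>0$. Then (6b) gives $\sigma_if_v(i)\ge z_v$ for all $i\in Z_V(u)$, so $z_v=0$ by Lemma 7(a). Hence $z^\top u=0$, and (6c) yields
$$w^\top u=\pi^\top Du\le\pi^\top d\le0.$$
Thus $w_v=0$ whenever $u_v>0$. If $u_v=0$, then $w_v=1$ by (6d).

(b) Choose $u\in G$ with pattern $Z$ as in (E1). Let $w$ and $z$ be the incidence vectors of $Z$ and $I=I(Z)$. Then (6d) holds.

For $v\notin I$, take $f_v=0$. For $v\in I$, we have $\rho(Z\setminus\{v\})<j$, and we take the polynomial that Lemma 7(b) provides for $Z\setminus\{v\}$. It satisfies (6b) for $i\in Z\setminus\{v\}$. For $i\notin Z$, the left-hand side of (6b) is at least $-M+2M\ge1$.

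By the affine Farkas lemma, a vector $\pi\ge0$ satisfying (6c) exists if
$$w^\top y\le(n/\varepsilon^2)\,z^\top y$$
is valid for $G$. It suffices to check this for each generator $a\in U\cup R$ in (E2). If $a_I\ne0$, the right-hand side is at least $n/\varepsilon$, which bounds the left-hand side. If $a_I=0$, then $a$ (for $a\in U$) or $u+a$ (for $a\in R$) is a point of $G$ that vanishes on $I$. This point vanishes on $\operatorname{cl}(I)=Z$, so $w^\top a=0$. ∎

It remains to find many good patterns and to map them onto a Boolean cube.

**Lemma 10.** *For some choice of $\sigma$, at least $(N')^\alpha$ patterns are good.*

*Proof.* Choose $\sigma$ uniformly at random, and take $\Gamma(Z)$ and $\Delta$ from Lemma 1. For a fixed pattern $Z$, the sign changes between consecutive elements of $Z$ occur independently with probability $1/2$. The event $\Gamma(Z)\subseteq I(Z)$ prescribes at most $2|\Gamma(Z)|$ of them, and it makes $Z$ good. So the expected number of good patterns is at least
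$$\Phi(\Delta)=\sum_{\Gamma\in\Delta}4^{-|\Gamma|}.$$

Since $|\Delta|=N'$, it suffices to prove $\Phi(\Delta)\ge|\Delta|^\alpha$ for every family closed under taking subsets. We use induction on the ground set, the empty ground set being trivial. Fix an element $v$ and put
$$\Delta_0=\{\Gamma\in\Delta\mid v\notin\Gamma\},\qquad\Delta_1=\{\Gamma\setminus\{v\}\mid v\in\Gamma\in\Delta\}.$$
Both families are closed under taking subsets, and their sizes satisfy $a_0\ge a_1$. By concavity,
$$(a_0+a_1)^\alpha-a_0^\alpha\le(2a_1)^\alpha-a_1^\alpha=a_1^\alpha/4.$$
Therefore
$$\Phi(\Delta)=\Phi(\Delta_0)+\Phi(\Delta_1)/4\ge a_0^\alpha+a_1^\alpha/4\ge(a_0+a_1)^\alpha.\qquad∎$$

The last ingredient is a covering property of linear hashing due to Alon et al. [2]. We include the short proof of the version we need.

**Lemma 11.** *If $W\subseteq\mathbb F_2^k$ and $|W|\ge t2^t$ with $t\ge1$, then some linear map $H\colon\mathbb F_2^k\to\mathbb F_2^t$ satisfies $H(W)=\mathbb F_2^t$.*

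*Proof.* Let $\beta$ be the density of the complement of $W$. The fraction of points $x$ with $x\notin W$ and $x+a\notin W$ has average $\beta^2$ over all $a$, and it equals $\beta\ge\beta^2$ for $a=0$. So it is at most $\beta^2$ for some $a\ne0$. In the quotient by $a$, the complement of the image of $W$ thus has density at most $\beta^2$. After $k-t$ such steps, the density is at most
$$(1-|W|/2^k)^{2^{k-t}}\le e^{-|W|/2^t}<2^{-t},$$
so it is zero. ∎

*Proof of Theorem 5.* Choose $\sigma$ by Lemma 10. Only the empty pattern has no run. Hence, for some $j\in[n-1]$, the set $W$ of incidence vectors of good patterns with $j$ runs satisfies
$$|W|\ge\big((N')^\alpha-1\big)/n.$$
If $|W|<2n$, the claimed bound holds with $t=0$, and an LP fixing $y$ to a point of $Y$ suffices. Otherwise put $t=\lfloor\log(|W|/n)\rfloor$. This has the claimed size by Lemma 6(b). As $1\le t\le n$, Lemma 11 provides $H$ with $H(W)=\{0,1\}^t$.

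We use the LP (5). The set $X$ is defined by (6) and by linear constraints that compute $\xi=Hw$ over $\mathbb F_2$. Each addition $a''=a\oplus a'$ is expressed by
$$|a-a'|\le a''\le\min\{a+a',\,2-a-a'\},$$
which for binary $a,a'$ has the correct value as its only solution.

If a parameter is optimistically successful, then $\rho(Z_V(u))\ge j$ by Lemma 8. By Lemma 9(a), $w$ is binary, and so is $\xi$. This proves (G2).

Conversely, every binary $\xi$ equals $Hw$ for some $w\in W$. Lemma 9 extends $w$ to a parameter in $X$ with $\rho(Z_V(u))=j$. By Lemma 8, the point $u\in Y$ is the unique optimal solution. This proves (G1). ∎

**Corollary 1** (Classification in standard form). *Assume (H), and let $\mathcal Y$ be any class of proper targets. In the optimistic scenario, InvLFP$(\mathcal Y)$ is tractable if and only if*
$$N(Y)\le\langle Y\rangle^{O(1)}\qquad\text{for }Y\in\mathcal Y.$$
*In the pessimistic scenario, this condition is necessary. It is sufficient if the targets have a bounded number of inequalities besides equations and sign constraints. All statements also hold under the restriction $C=0$.*

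*Proof.* Sufficiency is Theorem 3. If the condition fails, there are targets $Y_i\in\mathcal Y$ with $N(Y_i)\ge\langle Y_i\rangle^i$. The gadgets of Theorem 5 then have $t_i/\log\langle Y_i\rangle\to\infty$, so they are small. ∎

For example, consider the target $\{y\ge0\mid y_i+y_j\ge1\text{ for all edges }ij\}$ of a graph with at least one edge. Its patterns are the stable sets of the graph. A class of such targets is thus optimistically tractable exactly if the graphs have polynomially many stable sets. The two targets in the introduction have $n+1$ and $2^n-1$ patterns.

Theorem 5 also has a consequence that does not involve (H). If $\mathcal Y$ contains, for each $k$, a proper target of size $k^{O(1)}$ with at least $2^k$ patterns, then both scenarios are NP-hard under reductions by polynomial-size circuits.

**Remark 1** (Role of the assumption). The lower bound in Corollary 1 excludes polynomial-size circuits, and in this form it is equivalent to (H). Indeed, suppose that (H) fails, with circuits of size $\varphi(t)s^{O(1)}$, where $\varphi(t)=2^{o(t)}$. For the corresponding values of $t$, take $Y=\{0\}^{n-t}\times\mathbb R^t_+$ with $n=t+\lceil\varphi(t)\rceil$. These targets have superpolynomially many patterns. However, by (1), an optimistic instance reduces to the satisfiability of a polynomial-size circuit with $t$ inputs. Since $\varphi(t)\le n$, the problem has polynomial-size circuits.

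If only the objective function is adjustable, we obtain a bound that is weaker by a logarithmic factor. The proof places the LP of [3, Theorem 10] inside an arbitrary target.

**Theorem 12** (Arbitrary target, OF). *For every proper $Y\subseteq\mathbb R^n_+$ and every rational $\eta>0$, there is a $(t,\eta)$-gadget for both scenarios with target $Y$, with $B=0$, of size polynomial in the encoding lengths of $Y$ and $\eta$, and with*
$$t\ge\frac{\log N(Y)}{2\log(n+1)}-2.$$
*Under (H), tractability for $B=0$ therefore requires $N(Y)\le\langle Y\rangle^{O(\log\langle Y\rangle)}$.*

*Proof.* Apply Lemma 1 to $Y$ and let $T$ be a largest member of $\Delta$. Then $N(Y)\le(n+1)^{|T|}$, and we may assume $|T|\ge4$. The closure map is injective on $\Delta$, so $i\notin\operatorname{cl}(T\setminus\{i\})$ for each $i\in T$. Hence there is a point $y^i\in Y$ of polynomial size whose only positive entry in $T$ is entry $i$.

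Choose $p=\tau e_h\notin Y$ of polynomial size, with $\tau\ge0$. Put $t=\lfloor|T|/2\rfloor-1$, and label $2t+1$ elements of $T\setminus\{h\}$ by $0,\dots,2t$. Replace $y^0$ by $p+\tau'e_0$, where $\tau'>0$ has polynomial size and is so small that this point is still outside $Y$.

On the affine hull of $y^0,\dots,y^{2t}$, the barycentric coordinates are $\lambda_i=y_i/y^i_i$. Its intersection with the orthant is therefore the simplex spanned by these points. The constraints of our LP are the equations of this affine hull and
$$t(\lambda_{2i-1}+\lambda_{2i})=1-\lambda_0\qquad\forall i\in[t].$$
The feasible set is a pyramid with apex $y^0\notin Y$. Its base is a cube in $Y$, with a vertex $v^a$ for each $a\in\{0,1\}^t$, given by $\lambda_{2i}=a_i/t$. For $\xi\in X=[0,1]^t$, minimize
$$\eta\lambda_0+t\sum_{i=1}^t\big(\xi_i\lambda_{2i-1}+(1-\xi_i)\lambda_{2i}\big).$$
The value is $\eta$ at the apex and $\|\xi-a\|_1$ at $v^a$. For binary $\xi$, the unique optimal solution is $v^\xi\in Y$. If some optimal solution lies in $Y$, then some $v^a$ is optimal, and $\|\xi-a\|_1\le\eta$.

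These gadgets are small unless $t=O(\log\langle Y\rangle)$, which gives the last claim. ∎

## 5 Target sets in natural form

In natural form, the inequalities of the LP are not tied to the coordinates of $Y$. As a result, only dimensions and numbers of facets matter.

**Theorem 13** (Classification in natural form). *Assume (H), and let $\mathcal Y$ be any class of proper targets $Y\subseteq\mathbb R^n$. Then InvLFP$(\mathcal Y)$ is tractable*

- *(a) for $B=0$, in either scenario, if and only if $\dim Y$ is bounded;*
- *(b) in the optimistic scenario if and only if $n$ is bounded;*
- *(c) in the pessimistic scenario if and only if both $n$ and the number of facets of $Y$ are bounded.*

*Parts (b) and (c) also hold under the restriction $C=0$.*

*Proof.* We start with the algorithms.

For (a), replace zero patterns by the active sets of the system $Ay\le b$ at its solutions in $Y$. These sets are closed under intersection and can be enumerated as before. An inclusion-minimal set with a given closure has at most $\dim Y$ elements, because imposing its equations one by one lowers the dimension each time. So there are at most $(m+1)^{\dim Y}$ active sets. The proofs of Theorem 3(a) and (b) now apply, with complementary slackness in natural form.

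For (b), we use the basis enumeration known from bilevel optimization [5]. If $F(x)\ne\emptyset$, some dual optimal solution has a support $J$ with $|J|\le n$. For each such $J$, test the system
$$x\in X,\quad y\in Y,\quad Ay\le Bx+b\ \text{ with equality on }J,$$
$$A^\top\mu=Cx+c,\quad\mu_J<0,\quad\mu_i=0\ \ \forall i\notin J.$$

For (c), note that this system makes $F(x)$ the nonempty face defined by $J$. Compute a description of $Y$ with a bounded number of inequalities. Each of them is valid for $F(x)$ exactly if it follows from a nonnegative combination of at most $n$ linearly independent inequalities describing $F(x)$. Once these are chosen, the multipliers are determined and do not depend on $x$. Validity is then a linear condition on $x$, as in [3, Theorem 8]. There are polynomially many choices in total.

For the lower bounds, let $Q=2^q\ge4$. We use $k$ blocks of parameters $\lambda_h\in\mathbb R_+^Q$ with $\sum_i\lambda_{hi}=1$. Let $\xi\in\mathbb R^{kq}$ be the concatenation of the vectors $\sum_i\lambda_{hi}\operatorname{bin}(i-1)$, where $\operatorname{bin}$ denotes the binary representation. If every block has an entry of at least $1-\eta$, then $\xi$ is within $\eta$ of a binary vector.

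In each case below, we construct a $(kq,\eta)$-gadget whose size is polynomial in $Q$, in the encoding length of $\eta$, and in a number depending only on $Y$. If $k$ is unbounded on $\mathcal Y$, choosing $Q$ above this number gives small gadgets.

Since $Y$ is proper, it has a supporting hyperplane that meets it in a face $G$ with $\dim G\ge\dim Y-1$. Choose rational affine coordinates $(\theta,\zeta)\in\mathbb R\times\mathbb R^{n-1}$ such that $\theta\le0$ on $Y$, $\theta=0$ on $G$, and the origin lies in the relative interior of $G$. This change of coordinates preserves the conditions $B=0$ and $C=0$.

(a) Put $k=\lfloor(\dim Y-1)/2\rfloor$. Choose and scale the coordinates so that $G$ contains the product $\Pi_Q^k$ of the polygons from Theorem 4, in coordinates $(\zeta_{h1},\zeta_{h2})$ for $h\in[k]$. The LP fixes all other entries of $\zeta$ to zero. Its feasible set is the pyramid given by $0\le\theta\le1$ and $\zeta\in(1-\theta)\Pi_Q^k$, whose apex is outside $Y$. Up to a term independent of $(\theta,\zeta)$, it minimizes
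$$\eta\theta+\sum_{h,i}\lambda_{hi}\big(\zeta_{h2}-2i\zeta_{h1}+i^2(1-\theta)\big).$$
The value at the apex is $\eta$. At the base vertex indexed by $(i_1,\dots,i_k)$, it is
$$\sum_{h,i}\lambda_{hi}(i-i_h)^2\ \ge\ \sum_h(1-\lambda_{hi_h}).$$
If all blocks are unit vectors, the corresponding base vertex is the unique optimal solution. If some optimal solution lies in $Y$, then some base vertex has value at most $\eta$, so every block has an entry of at least $1-\eta$.

(b) Put $k=n-1$. In the spirit of [11], maximize $\theta$ subject to
$$\theta\le\sum_h\zeta_h,\qquad\zeta_h\le1-\lambda_{hi}\quad\forall h,i.$$
If all blocks are unit vectors, the origin is the unique optimal solution. Otherwise the optimal value is positive, so no optimal solution lies in $Y$. This is a gadget for both scenarios.

(c) Unbounded $n$ is covered by the preceding gadget. Now let $Y$ have $k$ facets, described irredundantly within $\operatorname{aff}Y$ by $g_h^\top y\le\gamma_h$. Take the zero objective and the constraints
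$$y\in\operatorname{aff}Y,\qquad g_h^\top y\le\gamma_h+1-\lambda_{hi}\quad\forall h,i.$$
The feasible set contains $Y$. By irredundancy, it equals $Y$ if and only if all blocks are unit vectors. ∎

**Remark 2.** These constructions are effective. Satisfiability of circuits with $s$ gates and $k\lceil\log s\rceil$ inputs is W[P]-complete with parameter $k$ [6]. For recursively enumerable classes $\mathcal Y$, Theorem 13 therefore needs only the usual assumption $\mathrm{FPT}\ne\mathrm{W[P]}$.

## 6 Conclusion

We have studied how the target polyhedron alone determines the complexity of inverse linear feasibility. Table 1 collects the results.

| LP form | Param. | Scen. | Condition for tractability | Reference |
|---|---|---|---|---|
| standard | RHS or both | opt. | $N(Y)$ polynomial (exact) | Cor. 1 |
| standard | RHS or both | pess. | $N(Y)$ polynomial is necessary; it suffices for a bounded number of inequalities, but not in general | Cor. 1, Th. 4 |
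| standard | OF | either | $N(Y)$ polynomial suffices; quasi-polynomial is necessary | Th. 3, Th. 12 |
| natural | OF | either | $\dim Y$ bounded (exact) | Th. 13 |
| natural | RHS or both | opt. | $n$ bounded (exact) | Th. 13 |
| natural | RHS or both | pess. | $n$ and number of facets bounded (exact) | Th. 13 |

*Table 1: Tractable classes of proper targets. The negative statements assume (H).*

In the optimistic scenario in standard form, the orthant is the only target for which many patterns are harmless. For all other targets, enumerating the patterns runs in polynomial time whenever any algorithm does.

Two rows of the table are not exact. For a fixed right-hand side, we do not know whether the logarithmic loss in Theorem 12 can be removed. For the pessimistic scenario, Theorem 4 shows that an exact criterion must use more than the number of patterns. The best constant in Theorem 5, which lies between $\log(5/4)$ and $1$, also remains open.
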